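# A Dichotomy Theorem for All Tame Neural Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of learning from binary examples for every neural network architecture that has a fixed number of units, unrestricted real weights in the first layer, and operations definable in an o-minimal structure. This covers networks of any fixed depth built from threshold, ReLU, sigmoid, Gaussian, product, and softmax units. One geometric condition decides the matter. If the network can produce the outputs 0110 or 1001 on four collinear points, then its consistency problem is NP-hard, even for samples of bounded sparseness in which two examples share at most one non-zero component. Otherwise, the problem is solvable in polynomial time. In the hard case, passing to a larger architecture does not help: given a sample that the original network fits perfectly, it is NP-hard to classify a fraction $1/2+\varepsilon$ of it correctly with any other fixed architecture of this kind. A dichotomy for maximum consistency follows as well. The main tool is an inequality of Littlewood–Offord type for neighborhoods of decision boundaries, which requires no margin, no continuity, and no bound on the weights.

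**Keywords:** neural network, consistency problem, dichotomy theorem, NP-hardness, o-minimality

## 1. Introduction

A single threshold neuron can be trained by linear programming, while many slightly larger networks are NP-hard to train. The hardness proofs have accumulated one architecture at a time, each exploiting the shape of a particular decision region. They leave open whether some other activation function, or some other arrangement of the layers, might give a nonlinear classifier that is as easy to train as a single neuron.

The question is usually phrased in terms of the consistency problem, which asks for weights that reproduce all labels of a sample. The network is fixed, and the number of inputs and examples grows. The complexity of this problem governs whether the network can learn efficiently in the probably approximately correct (PAC) model (Pitt and Valiant, 1988; Blumer et al., 1989).

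NP-hardness is known for two hidden threshold units (Megiddo, 1988; Blum and Rivest, 1992), for threshold units under a general output gate (Kuhlmann, 2000), for saturated linear units (DasGupta et al., 1995), for sigmoid units under a condition on the output unit (Šíma, 1996), and for ReLU units (Boob et al., 2022), among others. A separate line of work treats the network as part of the input (Bertschinger et al., 2023; Doron-Arad and Mossel, 2026).

Schmitt (2004) measured samples by their sparseness, the largest number of ones in an example, and by their coincidence, the largest number of ones shared by two examples. For single threshold neurons he determined which values make learning hard. He asked whether there are dichotomy theorems for other types of neurons and for networks.

We give one dichotomy that covers all *tame* architectures, that is, those definable in an o-minimal structure. Call an architecture *reversing* if, for some weights, it outputs 0110 or 1001 on four real points that lie in this order on a line. We prove the following.

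- If the architecture is not reversing, its consistency problem is solvable in polynomial time. Such a network only computes short decision lists of signs of affine functions.
- If it is reversing, the problem is NP-hard for binary samples of coincidence 1 and bounded sparseness.
- In the reversing case, the hardness persists when the learner may use any other tame architecture and needs accuracy only $1/2+\varepsilon$.

Thus, unless P = NP, no choice of tame activation functions, depth, and fixed width yields an efficiently trainable classifier beyond these decision lists.

The closest predecessors of the third statement are due to Khot and Saket (2011) and Ghoshal and Saket (2021). They show that intersections of two halfspaces, and even 2-term DNFs and noisy conjunctions, are hard to learn weakly by Boolean functions of a constant number of halfspaces. Such hypotheses see only the signs of a constant number of affine functions. Ours may process the real values by any tame rule, and the target may come from any reversing architecture. The result of Bhattacharyya et al. (2018) on learning noisy halfspaces by polynomial threshold functions is incomparable with ours.

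Several of our ideas have earlier sources. Oppositely labeled pairs of nearby points are used by Guruswami and Raghavendra (2009) and by Khot and Saket (2011). Ghoshal and Saket (2021) combine smooth label cover, copies of coordinates, and anti-concentration. A set has no reversal exactly when it and its complement satisfy a strong form of the essential convexity of Bodirsky et al. (2012). Fox et al. (2023) bound the probability that a random signed sum lies *on* an o-minimal set without line segments. We need the probability of lying *near* an arbitrary tame boundary, in a norm adapted to the summands.

Two limits should be stated. Our sparseness bound depends on the architecture, and we do not determine its least value. Also, we claim NP-hardness rather than NP-completeness, since membership in NP is not available at this level of generality.

Section 2 contains the definitions and Section 3 the statements. Hardness is proved in Section 4, and the algorithms are given in Section 5. Section 6 lists open questions. Two auxiliary constructions are deferred to the appendix.

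## 2. Networks, Samples, and Problems

We describe the networks, then the samples and computational problems, and finally the results on tame sets that we quote. We write $[n]=\{1,\dots,n\}$.

### 2.1 Networks

Fix an o-minimal expansion of the real field, and call a set or function *tame* if it is definable there with real parameters. Tame sets include the semialgebraic sets and are closed under first-order definitions. Every tame subset of $\mathbb R$ is a finite union of points and intervals. The structure can be chosen to contain the exponential function (Wilkie, 1996), together with the arctangent and the Gaussian error function (Speissegger, 1999).

A family $(A_\theta)_{\theta\in\Theta}$ of subsets of $\mathbb R^k$ is tame if $\Theta$ and $\{(\theta,z):\theta\in\Theta,\ z\in A_\theta\}$ are tame. We write $A(z)\in\{0,1\}$ for the indicator function of a set $A$.

An *architecture* of width $k$ is a non-empty tame family $\mathcal A$ of subsets of $\mathbb R^k$, called its *regions*. It computes the class $\mathcal F(\mathcal A)$ of functions
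$$f(x)=A(Wx+b),\qquad x\in\{0,1\}^n,$$
where $n\ge1$, $A$ is a region, $W\in\mathbb R^{k\times n}$, and $b\in\mathbb R^k$.

Here $Wx+b$ consists of the weighted sums formed by the units that read the input, and $\theta$ holds all remaining weights. Every fixed network with tame operations and binary output that reads its input through unrestricted weighted sums has this form.

A set $A\subseteq\mathbb R^k$ has a *reversal* if there are $z,z'\in\mathbb R^k$ and $\tau_1<\tau_2<\tau_3<\tau_4$ such that the values $A(z+\tau_iz')$ spell 0110 or 1001. An architecture is *reversing* if one of its regions has a reversal. It is *trivial* if every region is $\emptyset$ or $\mathbb R^k$.

### 2.2 Samples

A sample is a finite set $S\subseteq\{0,1\}^n\times\{0,1\}$. An example $(x,a)$ is positive if $a=1$ and negative otherwise. The vectors that occur in $S$ form its domain. Following Schmitt (2004), the *sparseness* of $S$ is the largest value of $x\cdot x$ on the domain. Its *coincidence* is the largest value of $x\cdot x'$ for distinct $x,x'$ in the domain. Empty maxima are 0. The *accuracy* of $f$ on $S$ is the fraction of examples $(x,a)$ with $f(x)=a$, and $f$ is *consistent* with $S$ if it makes no error.

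### 2.3 Consistency Problems

Each architecture $\mathcal A$ gives two problems.

$\mathcal A$-CONSISTENCY
Instance: A sample $S$.
Question: Does some $f\in\mathcal F(\mathcal A)$ classify all of $S$ correctly?

MAX-$\mathcal A$-CONSISTENCY
Instance: A sample $S$ and a natural number $t$.
Question: Does some $f\in\mathcal F(\mathcal A)$ classify at least $t$ examples correctly?

The suffixes WITH COINCIDENCE $c$ and WITH SPARSENESS $d$ impose upper bounds on the two measures. Since the architecture is fixed, algorithms and reductions may contain finitely many integers that depend on it. All reductions are deterministic.

### 2.4 Facts about Tame Sets

A tame family $(X_\theta)$ *splits* into tame families $(X^1_\theta),\dots,(X^P_\theta)$ if each $X_\theta$ is the disjoint union of the sets $X^j_\theta$.

**(T1)** (van den Dries, 1998.) The boundary of a tame set has empty interior. A tame function $\mathbb R\to\mathbb R$ is $C^1$ outside a finite set. Every tame family splits into finitely many whose non-empty members are $C^1$ submanifolds.

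**(T2)** (Kurdyka and Parusiński, 2006.) For every $r$ there is $\Lambda$ such that every tame family of subsets of $\mathbb R^r$ splits into finitely many with the following property. Any two points $y,y'$ of a member are joined within that member by an arc of length at most $\Lambda|y-y'|$.

**(T3)** (Chernikov and Starchenko, 2018, Section 5.) For every tame relation $\mathcal R\subseteq(\mathbb R^r)^d$ and $\delta>0$ there is $P'$ with the following property. Any non-empty finite sets $Y_1,\dots,Y_d\subseteq\mathbb R^r$ can each be partitioned into at most $P'$ parts so that all but a fraction $\delta$ of $Y_1\times\dots\times Y_d$ is covered by products of parts that are contained in $\mathcal R$ or disjoint from it.

## 3. Dichotomy Theorems

The first theorem classifies the consistency problems.

**Theorem 1** *If $\mathcal A$ is reversing, there is $d_0$ such that $\mathcal A$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is NP-hard for all $c\ge1$ and $d\ge d_0$. If $\mathcal A$ is not reversing, $\mathcal A$-CONSISTENCY is solvable in polynomial time. With coincidence 0, the problem is solvable in polynomial time for every $\mathcal A$.*

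Its hardness part is the case $\mathcal B=\mathcal A$ of a much stronger statement.

**Theorem 2** *For every architecture $\mathcal B$ and every $\varepsilon\in(0,1/4)$ there is $d$ such that, for every reversing architecture $\mathcal A$, it is NP-hard to distinguish the following cases for samples $S$ of coincidence at most 1 and sparseness at most $d$:*

1. *Some function in $\mathcal F(\mathcal A)$ is consistent with $S$.*
2. *Every function in $\mathcal F(\mathcal B)$ has accuracy at most $1/2+\varepsilon$ on $S$.*

For maximum consistency, only the trivial architectures remain easy.

**Theorem 3** *Theorem 2 holds for every non-trivial $\mathcal A$ if its first case asks only for accuracy at least $1-\varepsilon$. In particular, MAX-$\mathcal A$-CONSISTENCY WITH COINCIDENCE $c$ AND SPARSENESS $d$ is then NP-hard for $c\ge1$ and all sufficiently large $d$. If $\mathcal A$ is trivial or $c=0$, it is solvable in polynomial time.*

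The classification carries over to PAC learning. As usual, a learner must output hypotheses that can be evaluated in polynomial time.

**Corollary 4** *If $\mathcal A$ is not reversing, $\mathcal F(\mathcal A)$ is properly PAC learnable in polynomial time. If $\mathcal A$ is reversing and $\mathrm{RP}\ne\mathrm{NP}$, there is no architecture $\mathcal B$ and no constant $\varepsilon>0$ such that $\mathcal F(\mathcal A)$ is learnable in polynomial time to accuracy $1/2+\varepsilon$ by hypotheses from $\mathcal F(\mathcal B)$.*

The criterion is easy to check, as two examples show.

**Corollary 5** *Let $\varphi:\mathbb R\to\mathbb R$ be tame.*

*(a) If $\varphi$ is continuous, consistency for the neuron with regions $\{z:\varphi(z)\ge t\}$, $t\in\mathbb R$, is in P if $\varphi$ is monotone and NP-hard otherwise.*

*(b) For $k\ge2$, consistency for the network with regions $\{z:\sum_{i=1}^k\alpha_i\varphi(z_i)\ge t\}$, $\alpha_i,t\in\mathbb R$, is in P if $\varphi$ is affine and NP-hard otherwise.*

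Tameness cannot simply be dropped. Let $A\subseteq\mathbb N$ have a characteristic sequence that contains every binary string. Then $A$ has reversals. Yet with weights $2^{i-1}$ and a suitable bias, $A(w\cdot x+b)$ computes any Boolean function, so its consistency problem is easy.

## 4. NP-Hard Problems

All hardness results come from one reduction.

**Theorem 6** *For every architecture $\mathcal B$ and every $\varepsilon\in(0,1/4)$ there are integers $d$ and $M\ge3$ and a polynomial-time map from Boolean formulas to samples $S$ of coincidence at most 1 and sparseness at most $d$ with the following properties.*

**(Y)** *If the formula is satisfiable, there is $w\in\{-1,0,1\}^n$ with $w\cdot x\in\{0,M\}$ for all negative examples and $w\cdot x\in\{1,M-1\}$ for all positive examples. Moreover, $w\cdot x$ equals the label for a fraction at least $1-\varepsilon$ of the examples.*

**(N)** *If it is unsatisfiable, every $f\in\mathcal F(\mathcal B)$ has accuracy between $1/2-\varepsilon$ and $1/2+\varepsilon$ on $S$.*

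Throughout this section, $\mathcal B$ is fixed and has width $k$. Section 4.1 shows that a random sum is unlikely to land near the boundary of a region. Section 4.2 uses this for a reduction with integer examples. Sections 4.3 and 4.4 make the examples binary and of coincidence 1, and Section 4.5 draws the consequences.

### 4.1 Random Sums Near a Decision Boundary

Call $X\subseteq\mathbb R^r$ *$\eta$-flat* if there is a unit vector $\nu$, called its normal, with $|\langle\nu,y-y'\rangle|\le\eta|y-y'|$ for all $y,y'\in X$.

**Lemma 7** *Let $(X_\theta)$ be a tame family of subsets of $\mathbb R^r$ with empty interior, and let $\eta>0$. There is $P$ such that every $X_\theta$ is a union of at most $P$ sets that are $\eta$-flat.*

**Proof** By (T1) we may assume that the non-empty members are $C^1$ submanifolds, necessarily of dimension less than $r$. Let $\nu_1,\nu_2,\dots$ be a finite $(\eta/\Lambda)$-net of the unit sphere. At each point of $X_\theta$, some $\nu_j$ satisfies $|\langle\nu_j,v\rangle|\le(\eta/\Lambda)|v|$ for all tangent vectors $v$. Split the family according to the least such $j$, which is a first-order condition, and then split it further by (T2).

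Two points $y,y'$ of a resulting piece are joined in that piece by an arc of length at most $\Lambda|y-y'|$. Integrating the inner product of $\nu_j$ with the unit tangent of the arc gives $|\langle\nu_j,y-y'\rangle|\le\eta|y-y'|$. ∎

The columns of a weight matrix may differ arbitrarily in scale and may be nearly dependent. We therefore adapt the norm to them. A *gauge* is the norm of an inner product on a subspace $V\subseteq\mathbb R^k$, extended by $\|v\|=\infty$ for $v\notin V$. It satisfies the triangle inequality. Put
$$\omega(v)=\frac{\|v\|^2}{1+\|v\|^2},$$
with $\omega(v)=1$ for $v\notin V$. The next lemma is a version of the existence theorem for M-estimates of scatter (Kent and Tyler, 1991), and is akin to the transformation of Forster (2002).

**Lemma 8** *For all $v_1,\dots,v_N\in\mathbb R^k$ and every integer $m\ge1$ there is a gauge with*
$$\sum_{i:\,v_i\in V}\frac{\langle\nu,v_i\rangle^2}{1+\|v_i\|^2}=m\quad\text{for every unit vector }\nu\in V,\tag{1}$$
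$$\sum_{i=1}^N\omega(v_i)\le mk.\tag{2}$$

We call it a *gauge of order $m$* for the list $v_1,\dots,v_N$.

**Proof** Among the subspaces maximizing $|\{i:v_i\in V\}|-m\dim V$, take one of least dimension $r$. Comparison with $\mathbb R^k$ shows that at most $m(k-r)$ entries of the list lie outside $V$. If $r=0$, we are done. Otherwise, identify $V$ with $\mathbb R^r$ and consider only the entries in $V$.

By minimality, every subspace of codimension $j\ge1$ in $V$ misses at least $mj+1$ entries. The set of such subspaces is compact. Hence there is $\alpha>0$ such that, for every $j$, each of them has at least $mj+1$ entries at squared distance at least $\alpha$.

For a positive definite matrix $G$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, let
$$\Phi(G)=\sum_{i:\,v_i\in V}\log(1+v_i^{\mathsf T}Gv_i)-m\log\det G.$$
Apply the preceding observation to the span of the last $r-j$ eigenvectors. It shows that at least $mj+1$ of the numbers $v_i^{\mathsf T}Gv_i$ are at least $\alpha\lambda_j$. Sort these numbers decreasingly, and take the first one followed by $r$ groups of $m$. This gives
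$$\Phi(G)\ge\log(1+\alpha\lambda_1)+m\sum_{j=1}^r\log(\alpha+1/\lambda_j).$$
The right side tends to infinity if $\lambda_1\to\infty$ or $\lambda_r\to0$, so $\Phi$ has a minimizer $G$. Define $\langle v,v'\rangle=v^{\mathsf T}Gv'$.

For a unit vector $\nu$, the quadratic form $\|v\|^2+\tau\langle\nu,v\rangle^2$ has determinant $(1+\tau)\det G$. Differentiating $\Phi$ at $\tau=0$ yields (1). Summing (1) over an orthonormal basis shows that the entries in $V$ contribute $mr$ to (2). The others contribute at most $m(k-r)$. ∎

The following inequality is the core of the reduction. Its last step is the antichain argument of Erdős (1945).

**Lemma 9** *There is a constant $K$, depending only on $\mathcal B$, with the following property. Let $\|\cdot\|$ be a gauge of order $m$ for $v_1,\dots,v_N$. Let $Z=\sum_i\xi_iv_i$, where the $\xi_i$ are independent bits equal to 1 with probability $p\in(0,1/2]$. Then for every region $B$, every $s\in\mathbb R^k$, and every $\rho\ge0$,*
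$$\Pr\bigl[B(s+Z+y)\ne B(s+Z)\text{ for some }y\text{ with }\|y\|\le\rho\bigr]\le K\,\frac{1+\rho\sqrt{N/m}}{\sqrt{pm}}.$$

**Proof** We may assume $r=\dim V\ge1$. Condition on the bits of the entries outside $V$, and absorb their contribution into $s$. Choose a linear isometry $J:\mathbb R^r\to(V,\|\cdot\|)$, and let $X$ be the boundary of $\{y\in\mathbb R^r:s+Jy\in B\}$.

As $B$, $s$, and the matrix $J$ vary, these boundaries form a tame family of sets with empty interior. Put $\eta=1/(4\sqrt k)$. By Lemma 7, $X$ is a union of at most $P$ sets that are $\eta$-flat. Since $r\le k$, we can choose $P$ depending only on $\mathcal B$. From now on we identify $V$ with $\mathbb R^r$ through $J$.

The event in the lemma implies that $Z$ is within distance $\rho$ of $X$. Fix a non-empty flat piece $X'$ with normal $\nu$. We bound the probability that $Z$ is within distance $\rho$ of $X'$.

Let $\lambda=\frac12\sqrt{m/N}$. Call an entry $v_i\in V$ *steep* if
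$$|\langle\nu,v_i\rangle|\ge2\eta\|v_i\|\quad\text{and}\quad\|v_i\|\ge\lambda.$$
By (2), the entries violating the first condition contribute at most $4\eta^2mk=m/4$ to (1). Those violating the second contribute at most $N\lambda^2=m/4$. Each term of (1) is less than 1, so at least $m/2$ entries are steep. After replacing $\nu$ by $-\nu$ if necessary, there is a set $I$ of at least $m/4$ indices of steep entries with $\langle\nu,v_i\rangle>0$. Condition on all bits outside $I$.

Define
$$h(y)=\inf_{y'\in X'}\bigl(\langle\nu,y-y'\rangle+\eta\|y-y'\|\bigr).$$
By flatness, $h$ vanishes on $X'$. It is therefore finite and $(1+\eta)$-Lipschitz, and $|h|\le2\rho$ within distance $\rho$ of $X'$. For $i\in I$ and all $y$, the triangle inequality gives
$$h(y+v_i)-h(y)\ge\langle\nu,v_i\rangle-\eta\|v_i\|\ge\eta\lambda.$$
So the set of $\xi\in\{0,1\}^I$ with $|h(Z)|\le2\rho$ contains no chain of more than $1+4\rho/(\eta\lambda)$ elements. It is thus a union of at most that many antichains.

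By the LYM inequality, the probability of an antichain is at most the largest point probability of the binomial distribution with parameters $|I|$ and $p$. This is at most $(|I|p(1-p))^{-1/2}\le\sqrt{8/(pm)}$. Summing over the pieces, we obtain the bound
$$P\Bigl(1+32\sqrt k\,\rho\sqrt{N/m}\Bigr)\sqrt{8/(pm)}.$$
Hence $K=32P\sqrt{8k}$ suffices. ∎

As a first application, a region rarely notices the exchange of one term in a long sum of independent, identically distributed vectors.

**Lemma 10** *For every $\beta\in(0,1)$ there is $R\ge1$ with the following property. Let $\mu$ be a finitely supported distribution on $\mathbb R^k$, let $\Sigma$ be the sum of $R$ independent draws from $\mu$, and put*
$$\Delta_\mu(y,y')=\sup_{B,\,s}\ \Pr\bigl[B(s+y+\Sigma)\ne B(s+y'+\Sigma)\bigr].$$
*If $y,y'$ are drawn independently from $\mu$, then $\mathbb E\,\Delta_\mu(y,y')\le\beta$.*

**Proof** Choose $m$ with $2K(1+2\sqrt{k/\beta})/\sqrt{m/2}\le\beta/2$. Let $N=\lceil4mk/\beta\rceil$ and $R=N-1$. Draw $y_1,y_1',\dots,y_N,y_N'$ independently from $\mu$, and set $v_i=y_i'-y_i$. With fair bits $\xi_i$, define
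$$Z_j=\sum_{i\ne j}\xi_iv_i,\qquad I_j=\sup_{B,\,s}\ \Pr_\xi\bigl[B(s+Z_j)\ne B(s+Z_j+v_j)\bigr].$$
The sum $\sum_{i\ne j}(y_i+\xi_iv_i)$ is distributed as $\Sigma$ and is independent of $(y_j,y_j')$. Therefore $\Delta_\mu(y_j,y_j')\le\mathbb E[I_j\mid y_j,y_j']$. It suffices to show that $\frac1N\sum_jI_j\le\beta$ for every fixed list $v_1,\dots,v_N$.

Take a gauge of order $m$. By (2), all but at most $\beta N/2$ indices satisfy $\omega(v_j)\le2mk/(\beta N)\le1/2$. For these, $\|v_j\|\le\rho$ with $\rho=2\sqrt{mk/(\beta N)}$. Apply Lemma 9 with $p=1/2$ and condition on $\xi_j=0$, which at most doubles the probability. This gives $I_j\le\beta/2$. For the remaining indices, $I_j\le1$. ∎

### 4.2 Integer Examples

An instance of LABEL COVER is a bipartite graph $(U,U',E)$ with a map $\pi_e:[L]\to[L]$ for every edge. A labeling $\ell:U\cup U'\to[L]$ satisfies $e=(u,u')$ if $\pi_e(\ell(u))=\ell(u')$. The instance is *$\sigma$-smooth* if, for all $u\in U$ and $i\ne i'$, at most a fraction $\sigma$ of the edges at $u$ have $\pi_e(i)=\pi_e(i')$. Smoothness was introduced by Khot (2002). The following standard fact is derived in the appendix.

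**Lemma 11** *For every $\sigma\in(0,1)$ there are $L$ and $\Gamma$ such that it is NP-hard to distinguish, among $\sigma$-smooth instances with $L$ labels and maximum degree at most $\Gamma$, those in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies at most a fraction $\sigma$ (no-instances).*

Let $\delta\le\varepsilon/4$ be the reciprocal of a positive integer. Choose an integer $m$ with $2K/\sqrt{\delta m}\le\delta$, and set
$$T=2mk+1,\qquad\sigma=\frac{\delta}{2(kT)^2}.$$
Take $L$ and $\Gamma$ from Lemma 11, and set
$$N=L(T+1),\qquad M=3kL^2N,\qquad d_1=2LM(T+1).$$

Given an instance, we use the coordinates $C=(U\cup U')\times[L]$ and write $\mathbf 1_\kappa$ for the unit vector of $\kappa\in C$. For an edge $e=(u,u')$, let $C_e=\{u,u'\}\times[L]$ and
$$g_{e,j}=\mathbf 1_{(u',j)}+\sum_{i:\,\pi_e(i)=j}\mathbf 1_{(u,i)},\qquad j\in[L].$$

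A *trial* consists of a uniformly random edge $e=(u,u')$ and $N$ independent bits $\xi_i$ and $\zeta_{j,t}$, where $i,j\in[L]$ and $t\in[T]$. Each bit equals 1 with probability $\delta$. The trial produces the vectors
$$x^0=M\sum_i\xi_i\mathbf 1_{(u,i)}+M\sum_{j,t}\zeta_{j,t}\,g_{e,j},\qquad
x^1=x^0+\sum_i(1-2\xi_i)\mathbf 1_{(u,i)}.$$
The superscript is the intended label. Both vectors are supported in $C_e$ and have non-negative integer entries with sum at most $d_1$.

Suppose that $\ell$ satisfies all edges. Put $w_{(u,\ell(u))}=1$ for $u\in U$ and $w_{(u',\ell(u'))}=-1$ for $u'\in U'$, and let all other weights be 0. Then
$$w\cdot g_{e,j}=0,\qquad
(w\cdot x^0,\;w\cdot x^1)=\begin{cases}(0,\,1)&\text{if }\xi_{\ell(u)}=0,\\(M,\,M-1)&\text{if }\xi_{\ell(u)}=1.\end{cases}\tag{3}$$

For no-instances, the two vectors are rarely separated, even if the bias may depend on the edge.

**Lemma 12** *For a no-instance, every $W\in\mathbb R^{k\times C}$, every region $B$, and all vectors $s_e\in\mathbb R^k$, $e\in E$, satisfy*
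$$\Pr\bigl[B(s_e+Wx^0)\ne B(s_e+Wx^1)\bigr]\le2\delta.$$

**Proof** Write $v_\kappa=MW\mathbf 1_\kappa$. Every finite list in $\mathbb R^k$ has a sublist of at most $k$ entries such that each entry of the list is a linear combination of them with coefficients in $[-1,1]$. Indeed, take from the list a basis of its span with maximal absolute determinant, and use Cramer's rule. Such a sublist is called a barycentric spanner (Awerbuch and Kleinberg, 2008).

For each vertex $o$, take a barycentric spanner of $(v_{(o,i)})_{i\in[L]}$, remove it, and repeat, for $T$ rounds in all. This gives disjoint, possibly empty, sets $D_{o,1},\dots,D_{o,T}\subseteq[L]$. Their union $H_o$ has at most $kT$ elements. For $i\notin H_o$ and *every* $t$, the vector $v_{(o,i)}$ is a combination, with coefficients in $[-1,1]$, of the vectors indexed by $D_{o,t}$.

Call $e=(u,u')$ *good* if $\pi_e$ is injective on $H_u$ and $\pi_e(H_u)\cap H_{u'}=\emptyset$. By smoothness, the first condition fails for at most a fraction $(kT)^2\sigma$ of the edges. The same bound holds for the second. To see this, label each vertex $o$ with $H_o\neq\emptyset$ by a random element of $H_o$. An edge violating the second condition is then satisfied with probability at least $(kT)^{-2}$. So all but a fraction $\delta$ of the edges are good.

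Fix a good edge, and abbreviate $v_i=v_{(u,i)}$, $v_j'=v_{(u',j)}$, and
$$r_j=MWg_{e,j}=v_j'+\sum_{i:\,\pi_e(i)=j}v_i.\tag{4}$$
Form the list of length $N$ that consists of $v_1,\dots,v_L$ and $T$ copies of each $r_j$. Then $Wx^0$ is the random sum $Z$ of Lemma 9 for this list, with $p=\delta$. Take a gauge of order $m$, and call an entry *long* if its gauge is at least 1. By (2), at most $2mk=T-1$ entries are long. This has four consequences.

1. Each $r_j$ occurs $T$ times, so $\|r_j\|\le1$.
2. Some $D_{u,t}$ indexes no long entry. Hence $\|v_i\|\le k$ for $i\notin H_u$.
3. The $T$ sets $\pi_e^{-1}(D_{u',t})$ are disjoint, so one of them indexes no long entry. For this $t$, equation (4) gives $\|v_j'\|\le L+1$ for $j\in D_{u',t}$. Hence $\|v_j'\|\le k(L+1)$ for $j\notin H_{u'}$.
4. Let $i\in H_u$ and $j=\pi_e(i)$. Since $e$ is good, $j\notin H_{u'}$, and the other preimages of $j$ lie outside $H_u$. Solving (4) for $v_i$ gives $\|v_i\|\le1+k(L+1)+k(L-1)\le3kL$.

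Thus $\|v_i\|\le3kL$ for all $i$, and for all values of the bits,
$$\|Wx^1-Wx^0\|\le\frac1M\sum_i\|v_i\|\le\frac{3kL^2}{M}=\frac1N.$$
Lemma 9 with $\rho=1/N$ bounds the probability of separation on this edge by $2K/\sqrt{\delta m}\le\delta$. The edges that are not good add at most $\delta$. ∎

### 4.3 Copies of the Coordinates

To obtain binary examples, we replace each coordinate by $Q$ copies and represent an integer entry by that many ones. The network is free to give the copies different weights. We neutralize this freedom by padding the examples.

Take $R$ from Lemma 10 with $\beta=\delta/d_1$, and let $d=d_1+2LR$. For a trial and a label $a$, put
$$\hat x^a=x^a+R\sum_jg_{e,j}.$$
This adds $R$ to every coordinate in $C_e$. It does not change the inner products in (3).

List the coordinates as $\kappa_1,\dots,\kappa_l$, each repeated as often as its entry in $\hat x^a$ prescribes. Then $2\le l\le d$. For $q\in[Q]^d$, define the vector
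$$X^a(q)=\sum_{t=1}^l\mathbf 1_{(\kappa_t,q_t)}$$
with coordinates $C\times[Q]$.

**Lemma 13** *Consider a no-instance and any $Q\ge1$. Let the trial be random, and let $q\in[Q]^d$ be uniform and independent of it. For every $W\in\mathbb R^{k\times(C\times[Q])}$, every $b$, and every region $B$,*
$$\bigl|\mathbb E\,B(b+WX^1(q))-\mathbb E\,B(b+WX^0(q))\bigr|\le4\delta.$$

**Proof** Let $\mu_\kappa$ be the distribution of the column of $W$ at a uniformly random copy of $\kappa$. For every $\kappa\in C$, draw a vector $y_\kappa^*$ from $\mu_\kappa$, and let $\Sigma_\kappa$ be the sum of $R$ draws from $\mu_\kappa$. All these draws are independent of one another and of the trial. Let $W^*$ have the columns $y_\kappa^*$, and put $s_e=b+\sum_{\kappa\in C_e}\Sigma_\kappa$.

Fix a trial and a label $a$. Then $b+WX^a(q)$ is distributed as $s_e$ plus at most $d_1$ further independent draws, of which $x^a_\kappa$ come from $\mu_\kappa$. Replace these further draws one at a time by the corresponding $y_\kappa^*$.

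Consider the replacement of a draw $y$, and condition on everything except $\Sigma_\kappa$. The value of $B$ changes with probability at most $\Delta_{\mu_\kappa}(y,y_\kappa^*)$. The other terms may already involve $y_\kappa^*$, but this is covered by the supremum over $s$ in the definition of $\Delta$. By Lemma 10, each replacement changes the value with probability at most $\delta/d_1$.

The replacements end with $s_e+W^*x^a$. Hence, for both labels,
$$\bigl|\mathbb E\,B(b+WX^a(q))-\mathbb E\,B(s_e+W^*x^a)\bigr|\le\delta.$$
Since $W^*$ and the family $(s_e)_{e\in E}$ are independent of the trial, Lemma 12 applies conditionally on them and completes the proof. ∎

### 4.4 Coincidence One

It remains to replace $[Q]^d$ by sparse sets of tuples. By (T3), these only need to approximate the measures of product sets. Fox et al. (2012) use semialgebraic regularity in this way to construct geometric expanders. The next lemma is proved in the appendix.

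**Lemma 14** *For all $d\ge2$, $\chi\ge1$, and $\gamma>0$ there are $Q$ and disjoint non-empty sets $\mathcal H_1,\dots,\mathcal H_\chi\subseteq[Q]^d$ of equal size with the following properties.*

*(a) Each of the tuples has $d$ distinct entries, and two different tuples, from the same set or not, have at most one value in common.*

*(b) For every $j$ and all $Y_1,\dots,Y_d\subseteq[Q]$, the fraction of $\mathcal H_j$ that lies in $Y_1\times\dots\times Y_d$ differs from $\prod_t(|Y_t|/Q)$ by at most $\gamma$.*

**Proof of Theorem 6** Map the formula to an instance as in Lemma 11. Realize the trials on the uniform probability space $\Omega=E\times[1/\delta]^N$, and call the elements of $\Omega\times\{0,1\}$ *templates*. Two distinct templates *conflict* if their edges have a common vertex. Color the templates greedily with $\chi=4\Gamma\delta^{-N}$ colors so that conflicting ones receive different colors.

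Consider points of the form $(q,y,\theta)$, where $q\in\mathbb R$, $y\in\mathbb R^k$, and $\theta$ is a parameter of $\mathcal B$. Let $\mathcal R$ be the tame relation on $d$ such points given by $y_1+\dots+y_d\in B_{\theta_1}$. Take $P'$ from (T3) for $\mathcal R$ and $\delta$. Apply Lemma 14 with $\gamma=\delta/(P')^d$. The resulting sets depend only on $\mathcal B$ and $\varepsilon$.

For every template, with label $a$ and color $j$, the sample $S$ contains the examples
$$(X^a(q),\,a),\qquad q\in\mathcal H_j.$$
It can be computed in polynomial time.

By (a), each vector is binary and has between 2 and $d$ ones. Vectors from distinct templates that do not conflict have disjoint supports. Any other two come from different tuples and share at most one non-zero component. So $S$ has sparseness at most $d$ and coincidence at most 1. Moreover, all vectors are distinct, so every template contributes the same number of examples and half of $S$ is positive.

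For a yes-instance, give every copy of $\kappa$ the weight $w_\kappa$. Then (Y) follows from (3), because $\xi_{\ell(u)}=0$ with probability $1-\delta$.

For a no-instance, let $f(x)=B_\theta(Wx+b)$ and fix a template. For $t\in[d]$ and $i\in[Q]$, let $y_{t,i}$ be the column of $W$ at $(\kappa_t,i)$ if $t\le l$, and 0 if $t>l$. Add $b$ to each $y_{1,i}$. Apply (T3) to the sets $\{(i,y_{t,i},\theta):i\in[Q]\}$.

This yields at most $(P')^d$ disjoint product sets that cover all but a fraction $\delta$ of $[Q]^d$ and on each of which $f(X^a(q))$ is constant. By (b), each of the two output values has a frequency on $\mathcal H_j$ that is at least its frequency on $[Q]^d$ minus $\delta+(P')^d\gamma=2\delta$. So the means of $f(X^a(q))$ over $\mathcal H_j$ and over $[Q]^d$ differ by at most $2\delta$.

Average over the templates and use Lemma 13. The means of $f$ on the positive and on the negative examples differ by at most $8\delta$. The accuracy of $f$ therefore differs from $1/2$ by at most $4\delta\le\varepsilon$. ∎

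### 4.5 Consistency and Maximum Consistency

We now turn the weights in (Y) into a network of the given architecture.

**Proof of Theorem 2** Let a region $A$ of $\mathcal A$ have a reversal along $z+\tau z'$. The tame set $\{\tau:z+\tau z'\in A\}$ has finitely many boundary points, and it has at least two. Let $\alpha<\beta$ be consecutive ones. On $(\alpha,\beta)$, the function $A(z+\tau z')$ has a constant value $a$. Since $\alpha$ and $\beta$ are boundary points, it takes the value $1-a$ at some $\alpha'$ and $\beta'$ with
$$\alpha-\frac{\beta-\alpha}{M}<\alpha'\le\alpha,\qquad\beta\le\beta'<\beta+\frac{\beta-\alpha}{M}.$$
Put $\tau(t)=\alpha'+(\beta'-\alpha')t/M$. Then $\tau(0)=\alpha'$, $\tau(M)=\beta'$, and $\alpha<\tau(1)\le\tau(M-1)<\beta$.

Take the sample of Theorem 6, and flip all labels if $a=0$. This preserves (N). In case (Y), the function $x\mapsto A(z+\tau(w\cdot x)z')$ belongs to $\mathcal F(\mathcal A)$ and is consistent with the sample. ∎

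With $\mathcal B=\mathcal A$ and $\varepsilon=1/5$, this proves the hardness part of Theorem 1.

For the hardness part of Theorem 3, choose a region $A$ and points $z_0\notin A$ and $z_1\in A$. In case (Y), the function $x\mapsto A(z_0+(w\cdot x)(z_1-z_0))$ has accuracy at least $1-\varepsilon$.

For the negative part of Corollary 4, we may assume $\varepsilon<1/4$. Apply Theorem 2 with $\varepsilon/2$, run the learner on the uniform distribution over $S$, and measure the accuracy of its hypothesis. This decides an NP-hard problem in randomized polynomial time with one-sided error.

## 5. Problems Solvable in Polynomial Time

We show that regions without reversals have a rigid form, and that this form can be trained one coordinate at a time.

### 5.1 Regions without Reversals

**Lemma 15** *Let $k\ge1$, and let $A\subseteq\mathbb R^k$ be tame and without reversal. There is an affine hyperplane such that $A(\cdot)$ is constant on each of its two open sides.*

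**Proof** Let $O_a$ be the interior of $\{z:A(z)=a\}$, and let $K_a$ be the closure of $O_a$. By (T1), $K_0\cup K_1=\mathbb R^k$.

Suppose first that $O_0$ and $O_1$ are both non-empty. No point between two points of $O_a$ lies in $K_{1-a}$. Otherwise, a small translation would move it into $O_{1-a}$ while keeping the endpoints in $O_a$, which gives a reversal. So segments between points of $O_a$ lie in $K_a$, and $K_a$ is convex.

Since $O_0\cap K_1=\emptyset$, the sets $K_0$ and $K_1$ have disjoint interiors and can be separated by a hyperplane. As they cover $\mathbb R^k$, they are its two closed halfspaces.

Let $z$ be an interior point of $K_a$, and let $Y\subseteq O_{1-a}$ be an open ball. For small $\tau>0$, the ball $z+\tau(Y-z)$ lies in $K_a$ and therefore meets $O_a$. So some segment from $z$ to a point of $Y$ passes through the open set $O_a$. If $A(z)=1-a$, this is a reversal. Hence $A(z)=a$.

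Now suppose that $O_a=\emptyset$ for some $a$. It suffices to show that $X=\{z:A(z)=a\}$ lies in a hyperplane. Since there is no reversal, a segment with endpoints in $X$ has at most one point outside $X$.

Assume that $y_0,\dots,y_k\in X$ are affinely independent, and let $E_j$ be the affine hull of $y_0,\dots,y_j$. We show by induction that $X\cap E_j$ has non-empty interior in $E_j$. This is clear for $j=0$. Let $Y\subseteq X$ be non-empty and open in $E_{j-1}$. The open segments from $y_j$ to the points of $Y$ form an open subset of $E_j$ in which $X$ is dense. If $X\cap E_j$ had empty interior, this open set would lie in its boundary, contrary to (T1). The case $j=k$ contradicts $O_a=\emptyset$. ∎

Apply the lemma again inside the hyperplane, and continue down to a point. After an invertible affine change of coordinates, a region without reversal has the form
$$A(z)=\begin{cases}a_i^+&\text{if }z_1=\dots=z_{i-1}=0\text{ and }z_i>0,\\ a_i^-&\text{if }z_1=\dots=z_{i-1}=0\text{ and }z_i<0,\\ a_0&\text{if }z=0.\end{cases}\tag{5}$$
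We call the $2k+1$ bits $a_1^\pm,\dots,a_k^\pm,a_0$ a *table* of the region.

### 5.2 Consistency

**Theorem 16** *If $\mathcal A$ is not reversing, $\mathcal A$-CONSISTENCY is solvable in polynomial time. If a consistent function exists, one is found in the form (5) with rational weights.*

**Proof** An invertible affine change of coordinates can be absorbed into $W$ and $b$. So the functions computed with a region are determined by its table. There are at most $2^{2k+1}$ tables, and we run Algorithm 1 for each one that occurs in $\mathcal A$.

---

**Algorithm 1** CONSISTENCY FOR A TABLE

**Input:** a sample $S$ and a table
**Output:** affine functions $\psi_1,\dots,\psi_k$ on $\mathbb R^n$, or "no"

1. Set $S_1:=S$.
2. For $i=1,\dots,k$:
   - Let $\mathcal C_i$ be the cone of affine functions $\psi$ such that, for all $(x,a)\in S_i$, we have $\psi(x)\le0$ if $a\ne a_i^+$, and $\psi(x)\ge0$ if $a\ne a_i^-$.
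   - Let $S_{i+1}$ consist of the examples in $S_i$ at which all members of $\mathcal C_i$ vanish.
   - Choose $\psi_i\in\mathcal C_i$ that vanishes at no example of $S_i\setminus S_{i+1}$.
3. If all examples in $S_{k+1}$ have label $a_0$, output $\psi_1,\dots,\psi_k$. Otherwise, output "no".

---

For each example in $S_i$, two linear programs decide whether some $\psi\in\mathcal C_i$ has $\psi(x)\ge1$ or $\psi(x)\le-1$. This determines $S_{i+1}$ and provides functions $\phi_1,\dots,\phi_r\in\mathcal C_i$, with $r\le|S|$, that have no common zero on $S_i\setminus S_{i+1}$. For $\tau>0$, the function $\sum_j\tau^j\phi_j$ lies in $\mathcal C_i$. At each example of $S_i\setminus S_{i+1}$, its value is a non-zero polynomial in $\tau$ of degree at most $|S|$. So some $\tau\in[|S|^2+1]$ gives a suitable $\psi_i$. The running time is polynomial.

Suppose the algorithm outputs functions. For an example in $S_i\setminus S_{i+1}$, the first non-zero value is $\psi_i(x)$, and the definition of $\mathcal C_i$ makes (5) return the correct label. The examples in $S_{k+1}$ receive their label $a_0$. So the output is consistent with $S$.

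Conversely, let $\psi_1^*,\dots,\psi_k^*$ be a consistent choice. If $\psi_1^*,\dots,\psi_{i-1}^*$ vanish on $S_i$, then consistency forces $\psi_i^*\in\mathcal C_i$, so $\psi_i^*$ vanishes on $S_{i+1}$. By induction, all $k$ functions vanish on $S_{k+1}$. All labels there equal $a_0$, and the algorithm succeeds. ∎

Functions of the form (5) are Boolean combinations of $2k$ halfspaces, so their VC dimension is $O(n)$ for fixed $k$. Together with Blumer et al. (1989), Theorem 16 completes the proof of Corollary 4.

### 5.3 Maximum Consistency

The next lemma completes the proofs of Theorems 1 and 3.

**Lemma 17** *MAX-$\mathcal A$-CONSISTENCY is solvable in polynomial time if $\mathcal A$ is trivial or the sample has coincidence 0.*

**Proof** A trivial architecture computes only constants, and it suffices to count labels. Otherwise, choose a region $A$ and points $z_0\notin A$ and $z_1\in A$. With coincidence 0, the vectors of the domain have disjoint supports.

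Let $a(\cdot)$ be any labeling of the domain. Put $b=z_{a(0)}$ if the zero vector occurs, and $b=z_0$ otherwise. For each non-zero $x$ in the domain, set one column of $W$ in the support of $x$ to $z_{a(x)}-b$. Let all other columns be zero. This realizes the labeling, so the optimum equals the size of the domain. ∎

### 5.4 Applying the Criterion

**Proof of Corollary 5** By Theorem 1, we only have to decide which of the architectures are reversing.

(a) If $\varphi$ is monotone, the regions are half-lines, $\emptyset$, or $\mathbb R$. Otherwise, there are $x<y<z$ such that $\varphi(y)$ is strictly above, or strictly below, both $\varphi(x)$ and $\varphi(z)$. By continuity at $y$, a threshold in between gives a reversal.

(b) If $\varphi$ is affine, the regions are halfspaces, $\emptyset$, or $\mathbb R^k$. Suppose that it is not affine. Then there are $x<y<z$ such that $\varphi$ is continuous at $y$ and $(y,\varphi(y))$ is not on the chord over $[x,z]$. Otherwise, by (T1), any two chords over overlapping intervals would have infinitely many common points, and $\varphi$ would be affine. Shifting the chord halfway towards $\varphi(y)$ gives an affine function $h$ such that $\varphi-h$ has the strict signs $+--+$ or $-++-$ at four points.

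If $\varphi'(x_0)\ne0$ for some $x_0$, then $(\varphi(x_0+s\tau)-\varphi(x_0))/(s\varphi'(x_0))$ tends to $\tau$ as $s\to0$. So a second unit, together with the threshold, approximates $h$ at the four points. This gives a reversal along the line $(\tau,\,x_0+s\tau,\,0,\dots,0)$.

If there is no such $x_0$, then $\varphi$ is piecewise constant by (T1). Near a discontinuity we find $x$ and $s>0$ with $\varphi(x)\ne\varphi(x+s)=\varphi(x+2s)=\varphi(x+3s)$. Thresholding $\varphi(x+\tau)+\varphi(x+3s-\tau)$ gives a reversal at $\tau=0,s,2s,3s$. ∎

## 6. Conclusions

For tame architectures of fixed size, the complexity of training is determined by what the network can do along a single line. Without a reversal, it computes decision lists of the form (5) and is trained by linear programming. With a reversal, it can label sparse, almost disjoint binary examples in a way that is NP-hard to fit even weakly with any given fixed tame architecture.

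Several questions remain. The sparseness in Theorem 2 depends on $\mathcal B$ and $\varepsilon$. We do not know whether an absolute constant suffices, nor whether every individual value of the sparseness gives a problem that is in P or NP-hard. Some restriction on the learner is necessary, because the samples in case (Y) are separated by the quadratic polynomial $(w\cdot x)(M-w\cdot x)$ and can thus be fitted by linear programming over $O(n^2)$ features. It would be interesting to know, for each reversing architecture, how fast the width of the learner must grow. Finally, our first-layer weights are unrestricted. A classification that also allows constraints on them would unite Theorem 1 with Schmitt's results for binary weights.

## Appendix A. Two Auxiliary Constructions

**Proof of Lemma 11** Without smoothness, the statement follows from the PCP theorem (Arora et al., 1998), in its regular form (Feige, 1998), and parallel repetition (Raz, 1998). The resulting instances $(U_0,U_0',E_0)$ have a constant number $L_0$ of labels and bounded degree, and all vertices of $U_0$ have the same degree.

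Let $J=\lceil1/\sigma\rceil$ and $U=U_0^J$. Let $U'$ consist of the $J$-tuples with one entry in $U_0'$ and all others in $U_0$. The label set is $[L_0]^J$. For every $u\in U$, every position $r$, and every edge $e_0=(u_r,u')\in E_0$, join $u$ to the tuple obtained by replacing $u_r$ with $u'$. The map of this edge applies $\pi_{e_0}$ in position $r$ and the identity elsewhere. Degrees remain bounded, and a satisfying labeling lifts componentwise.

Suppose a labeling satisfies more than a fraction $\sigma$ of the new edges. Then it does so for some fixed $r$ and fixed entries outside position $r$. The $r$-th components of the labels satisfy more than a fraction $\sigma$ of $E_0$. So no-instances are mapped to no-instances.

Finally, two labels that differ in position $r_0$ can have the same image only if $r=r_0$. This holds for a fraction $1/J\le\sigma$ of the edges at $u$. ∎

**Proof of Lemma 14** Let $Q$ be large and $h=\lceil Q^{3/2}\rceil$. Draw $\chi$ lists of $h$ independent uniform tuples each. By Hoeffding's inequality, the probability that (b) fails with $\gamma/2$ in place of $\gamma$ is at most $2\chi\,2^{dQ}e^{-\gamma^2h/2}$, which tends to 0.

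Call a tuple with a repeated entry, or a pair of drawn tuples sharing two distinct values, a *defect*. The expected number of defects is at most
$$\frac{\chi hd^2}{Q}+\frac{(\chi h)^2d^4}{Q^2}=O(Q).$$
By Markov's inequality, some outcome satisfies (b) with $\gamma/2$ and has $h'=O(Q)$ defects. Delete a tuple from each defect, and then delete further tuples until every list has lost exactly $h'$. Now (a) holds, and all remaining tuples are distinct. Each fraction in (b) has changed by at most $h'/h$, which is below $\gamma/2$ for large $Q$. ∎
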